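# On the Aubin property of implicit multifunctions: a coderivative criterion outside negligible sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gfrerer and Outrata obtain the Aubin property of an implicit multifunction from metric subregularity, solvability of all linearized problems, and a directional coderivative condition. We prove a sufficient condition, in finite dimensions, that contains theirs and needs no qualification condition. It combines a coderivative test outside a negligible set with a qualitative continuation property of nearby solutions. For semialgebraic and, more generally, definable systems it is also necessary and gives the exact modulus. We also show that, under the other two assumptions of Gfrerer and Outrata and with at least two parameters, one nonzero critical direction can replace their solvability assumption.

## Problem formulation

Let $M:\mathbb R^n\times\mathbb R^m\rightrightarrows\mathbb R^l$ have closed graph, and put
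$$S(p):=\{x\mid 0\in M(p,x)\},\qquad A:=\operatorname{gph}S. \tag{1}$$
Points of $A$ are called *solutions*. We want to decide, using derivatives of $M$, whether $S$ has the Aubin property around a given solution $\bar z=(\bar p,\bar x)$.

The principal instances are:

1) *constraint systems*, $M(p,x)=-G(p,x)+\Lambda$;
2) *variational systems*, $M(p,x)=H(p,x)+N_\Gamma(x)$.

The paper is divided as follows:

(i) Tools and stability notions;
(ii) Earlier criteria;
(iii) The new criterion and the role of solvability (Theorems 1 and 2);
(iv) Necessity and the exact modulus for two classes of systems (Theorem 3);
(v) A finite test for subregular systems with polyhedral structure (Theorem 4);
(vi) Examples;
(vii) Conclusion.

## Ad (i) Tools and stability notions

We write $z=(p,x)$, $w=(v,u)$, $z^*=(q^*,x^*)$ and $\pi(p,x)=p$. Norms are Euclidean, $B(z,r)$ is a closed ball, and $\mathcal H^k$ is Hausdorff measure.

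The cones $T,\widehat N,N$, the graphical derivative $DM$ and the coderivatives $\widehat D^*M,D^*M$ are those of [RW98]. The relation $z^*\in D^*M((\bar z,0);(w,0))(b^*)$ means that $(z^*,-b^*)$ is a limit of regular normals to $\operatorname{gph}M$ at points $(\bar z,0)+t_k(w_k,y_k)$, where $t_k\searrow0$ and $(w_k,y_k)\to(w,0)$. A direction $w$ is *critical* if $0\in DM(\bar z,0)(w)$.

**Definition.** Let $z=(p,x)\in A$.

1) $S$ has the *Aubin property* around $z$ if, for some $\kappa$, we have $d(x',S(p''))\le\kappa\|p''-p'\|$ for all $(p',x')\in A$ near $z$ and $p''$ near $p$. The infimum of such $\kappa$ is $\operatorname{lip}S(z)$.
2) $M$ is *metrically subregular* at $(z,0)$ if, for some $c>0$, we have $d(z',A)\le c\,d(0,M(z'))$ for all $z'$ near $z$. The infimum of such $c$ is $c(z)$.

Each modulus is $\infty$ when the property fails, and both are upper semicontinuous on $A$. Since $A$ is closed, $(p,x)\mapsto d(x,S(p))$ is lower semicontinuous.

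"Definable" refers to a fixed o-minimal structure on the real field [DM96], for instance the semialgebraic sets. We use four known results.

**(T1)** [RW98, Theorem 9.40] $\operatorname{lip}S(z)=\sup\{\|q^*\|\mid(q^*,x^*)\in N_A(z),\ \|x^*\|\le1\}$.

**(T2)** [GO16b, Proposition 4.1] If $c(z)<\infty$, then $T_A(z)=\{w\mid0\in DM(z,0)(w)\}$. Moreover, each $z^*\in N_A(z)$ lies in $D^*M(z,0)(b^*)$ for some $b^*$ with $\|b^*\|\le c(z)\|z^*\|$.

**(T3)** (Eilenberg's inequality [F69, 2.10.25].) For a Lipschitz map $\theta$ from a subset $X$ of a Euclidean space into a Euclidean space,
$$\int^*\mathcal H^k(X\cap\theta^{-1}(e))\,d\mathcal H^j(e)\le \mathrm{const}\cdot\mathcal H^{k+j}(X).$$

**(T4)** (Thom stratification [L97].) Let $X$ be closed and definable, $\varphi$ a polynomial, and $r\ge2$ an integer. Then $X$ has a finite partition into definable $C^r$ submanifolds, called strata, with two properties:

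- $X\cap\varphi^{-1}(0)$ is a union of strata;
- with $L(a):=T_\Sigma(a)\cap\nabla\varphi(a)^\perp$ for $a$ in the stratum $\Sigma$, the relations $a_k\to a$ in $X$ and $L(a_k)\to L$ imply $L(a)\subset L$.

By compactness of Grassmannians, a limit of vectors orthogonal to $L(a_k)$ is then orthogonal to $L(a)$. Regular normals to $X$ are orthogonal to the strata, so in particular $N_X(a)\perp L(a)$.

## Ad (ii) Earlier criteria

The result to be improved is the following.

**Theorem A** ([GO16a, Theorem 2], [GO16b, Theorem 4.4]). *Assume that*

- *$M$ is metrically subregular at $(\bar z,0)$;*
- *the linearized problems are solvable:*
$$\{u\mid0\in DM(\bar z,0)(v,u)\}\ne\emptyset\quad\text{for all }v\in\mathbb R^n; \tag{2}$$
- *for each critical direction $w\neq0$,*
$$(q^*,0)\in D^*M((\bar z,0);(w,0))(b^*)\ \Rightarrow\ q^*=0. \tag{3}$$

*Then $S$ has the Aubin property around $\bar z$, and $DS(\bar z)(v)$ is the set in (2).*

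## Ad (ii) Discussion

Theorem A was worked out for structured systems in [GO17, BGO19, GO20] and extended to restricted parameters in [BGO20]. These results retain a solvability assumption and a qualification condition. The approach through Robinson stability [GM17] yields an error bound, so it cannot reach systems that are not subregular. The recent characterizations in [MS25, GO26] concern canonically perturbed generalized equations and KKT mappings.

Formula (T1) and the primal criterion of [DQZ06] are exact, but they require derivatives of $S$ itself. Coderivatives of $M$ give only upper estimates of the normals to $A$. Theorem A tolerates an overestimate at $\bar z$, but it can fail when the overestimate persists along a curve of solutions (Example 1).

For semialgebraic maps, lower semicontinuity corresponds to a Hölder version of the Aubin property [LP22], and Lipschitz behavior holds at generic parameters [DP11]. Neither result decides the Aubin property at a prescribed point.

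Several ideas below are borrowed. Lemma 2 adapts Zygmund's monotonicity argument (see [S37]). Restriction to almost every line is a standard method in removability problems; see [LS22] for exceptional sets of Lipschitz functions. Asymptotic multipliers obtained by penalization appear, for example, in [Me20]. Orthogonality of normals to strata underlies [BDLS07], and definable geometry is applied to multiplier formulas for value functions, under a qualification condition, in [BPT26].

## Ad (iii) A criterion outside negligible sets

**Definition.** Let $z=(p,x)\in A$. If $c(z)<\infty$, put
$$R(z):=\{z^*\mid z^*\in D^*M(z,0)(b^*)\text{ for some }\|b^*\|\le c(z)\|z^*\|\}.$$
If $c(z)=\infty$, let $R(z)$ consist of all limits of sequences
$$z_k^*\in\widehat D^*M(z_k,y_k)(\lambda_ky_k),\qquad \lambda_k\ge0,\quad \operatorname{gph}M\ni(z_k,y_k)\to(z,0). \tag{4}$$
In both cases put
$$R_0(z):=\{(q^*,x^*)\in R(z)\mid x^*\in\widehat N_{S(p)}(x)\}.$$

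The last restriction involves only the frozen parameter $p$, and it is void if $x$ is isolated in $S(p)$. To verify the sufficient condition below, any upper estimate of $R_0$ will do.

**Definition.** A closed set $Z\subset\mathbb R^n\times\mathbb R^m$ is *negligible* if
$$Z\subset Z_0\cup(E\times\mathbb R^m),$$
where $\mathcal H^n(Z_0)=0$ and $E$ is a countable union of sets of finite $\mathcal H^{n-1}$ measure. We put
$$R_Z:=\operatorname*{Lim\,sup}_{z\to\bar z,\ z\in A\setminus Z}R_0(z),\qquad R_{\rm ess}:=\bigcap_{Z\text{ negligible}}R_Z .$$

Thus all solutions lying over finitely many smooth hypersurfaces of parameters may be discarded. For a closed, possibly empty, cone $C$ let
$$\varrho(C):=\sup\{\|q^*\|\mid(q^*,x^*)\in C,\ \|x^*\|\le1\},\qquad\sup\emptyset:=0.$$
This number is finite exactly when $C$ contains no $(q^*,0)\neq0$. In that case $\|q^*\|\le\varrho(C)\|x^*\|$ on $C$.

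**Definition.** A solution $(p,x)$ is *continuable* if $\liminf_{t\searrow0}d(x,S(p+tv))=0$ for every $v\in\mathbb R^n$.

No rate or uniformity is required. A solution with finite $\operatorname{lip}S$ is continuable.

**Theorem 1.** *Assume that*

- **(D)** *$(q^*,0)\in R_{\rm ess}\Rightarrow q^*=0$;*
- **(C)** *there is $E_0\subset\mathbb R^n$ with $\mathcal H^{n-1}(E_0)=0$ such that each solution $(p,x)$ near $\bar z$ is continuable if $p\notin E_0$, and is a limit of solutions with parameters outside $E_0$ if $p\in E_0$.*

*Then $S$ has the Aubin property around $\bar z$, and $\operatorname{lip}S(\bar z)\le\varrho(R_{\rm ess})$.*

The proof uses two lemmas. The first also shows that, under (D), continuability is automatic near $\bar z$ outside a negligible set.

**Lemma 1.**

(a) *$\widehat N_A(z)\subset R_0(z)$ for all $z\in A$.*

(b) *$\varrho(R_{\rm ess})=\inf\{\varrho(R_Z)\mid Z\text{ negligible}\}$.*

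(c) *If $Z$ is negligible and $\kappa>\varrho(R_Z)$, then $\operatorname{lip}S(z)<\kappa$ for all $z\in A\setminus Z$ near $\bar z$.*

*Proof.* (a) Let $z^*\in\widehat N_A(z)$. Since $\{0\}\times T_{S(p)}(x)\subset T_A(z)$, we have $x^*\in\widehat N_{S(p)}(x)$. If $c(z)<\infty$, apply (T2).

Otherwise choose a $C^1$ function $h$ with $\nabla h(z)=z^*$ whose unique maximizer on $A$ is $z$ [RW98, Theorem 6.11]. Let $(z_k,y_k)$ maximize $h(z')-\frac k2\|y\|^2$ on $\operatorname{gph}M\cap B((z,0),1)$. The inequality $h(z_k)-\frac k2\|y_k\|^2\ge h(z)$ gives first $y_k\to0$ and then $z_k\to z$. For large $k$ the ball constraint is inactive, so $\nabla h(z_k)\in\widehat D^*M(z_k,y_k)(ky_k)$. This is (4).

(b) The inequality "$\le$" is clear. For $\kappa>\varrho(R_{\rm ess})$, the compact set
$$C_\kappa:=\{z^*\mid\|z^*\|=1,\ \|q^*\|\ge\kappa\|x^*\|\}$$
misses $R_{\rm ess}$. It therefore misses a finite intersection $R_{Z_1}\cap\dots\cap R_{Z_j}$. The union $Z$ of the $Z_i$ is negligible and $R_Z\cap C_\kappa=\emptyset$. Hence $\varrho(R_Z)\le\kappa$.

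(c) Take $\varrho(R_Z)<\kappa'<\kappa$. By compactness, $R_0(z)\cap C_{\kappa'}=\emptyset$ for $z\in A\setminus Z$ near $\bar z$. By (a), the regular normals to $A$ at these points satisfy $\|q^*\|\le\kappa'\|x^*\|$. Since $Z$ is closed, so do the limiting normals. Apply (T1). ∎

**Lemma 2.** *Let $(p_0,x_0)\in A$, $\|e\|=1$, $p_t:=p_0+te$, and $T,\delta,\kappa>0$. Put*
$$K:=\{(p_t,x)\in A\mid0\le t<T,\ \|x-x_0\|\le\delta+\kappa t\}.$$
*Assume that*

- *every point of $K$ is continuable;*
- *there are a countable set $I\subset[0,T]$ and a set $Z_1$ with $\mathcal H^1(Z_1)=0$ such that $\operatorname{lip}S(p_t,x)<\kappa$ whenever $(p_t,x)\in K\setminus Z_1$ and $t\notin I$.*

*Then $d(x_0,S(p_T))\le\kappa T$.*

*Proof.* The function $g(t):=d(x_0,S(p_t))-\kappa t$, which may take the value $+\infty$, is lower semicontinuous, and $g(0)=0$. Suppose $g(T)>0$.

The function $\psi(p,x):=\|x-x_0\|-\kappa\|p-p_0\|$ is Lipschitz, so $\psi(Z_1)$ is Lebesgue null. We can thus choose
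$$0<\gamma<\min\{\delta,g(T)\},\qquad\gamma\notin\psi(Z_1)\cup g(I).$$
Let $\tau:=\max\{t\in[0,T]\mid g(t)\le\gamma\}$, so that $\tau<T$. Let $x$ be a point of $S(p_\tau)$ nearest to $x_0$. Then $(p_\tau,x)\in K$, and continuability gives
$$\gamma\le\liminf_{t\searrow\tau}g(t)\le g(\tau)\le\gamma .$$
Hence $g(\tau)=\psi(p_\tau,x)=\gamma$. By the choice of $\gamma$, we have $\tau\notin I$ and $(p_\tau,x)\notin Z_1$, so $\operatorname{lip}S(p_\tau,x)<\kappa$.

For $t$ slightly larger than $\tau$ it follows that $d(x,S(p_t))\le\kappa(t-\tau)$. This gives $g(t)\le\gamma$, contrary to the maximality of $\tau$. ∎

Taking $I=Z_1=\emptyset$ and $\delta$ small gives a useful special case. If $z_0=(p_0,x_0)\in A$ and $\operatorname{lip}S<\kappa$ on $A\cap B(z_0,r)$, then
$$d(x_0,S(p))\le\kappa\|p-p_0\|\quad\text{whenever }(1+\kappa)\|p-p_0\|<r. \tag{5}$$

*Proof of Theorem 1.* Fix $\kappa>\varrho(R_{\rm ess})$. By Lemma 1 there are a negligible set $Z\subset Z_0\cup(E\times\mathbb R^m)$ and $r>0$ such that $\operatorname{lip}S<\kappa$ on $(A\setminus Z)\cap B(\bar z,2r)$. Decrease $r$ so that (C) holds on this ball.

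Let $z_0=(p_0,x_0)\in A$ satisfy $\|z_0-\bar z\|<r$ and $p_0\notin E_0$. For a unit vector $e$ put $\ell_e:=\{p_0+te\mid t>0\}$. We claim that, for $\mathcal H^{n-1}$-almost every $e$,
$$\ell_e\cap E_0=\emptyset,\qquad\ell_e\cap E\text{ is countable},\qquad\mathcal H^1\big(Z_0\cap(\ell_e\times\mathbb R^m)\big)=0. \tag{6}$$

For $n=1$ this holds for both unit vectors, because $E_0$ is empty and $E$ is countable. For $n\ge2$, the map $\theta(p)=(p-p_0)/\|p-p_0\|$ is Lipschitz on each set $\{\|p-p_0\|\ge1/i\}$, $i\in\mathbb N$. On these sets apply (T3) with $j=n-1$. Use $\theta$ and $k=0$ for $E_0$ and for the pieces of $E$ of finite measure, and use $\theta\circ\pi$ and $k=1$ for $Z_0$. Taking countable unions proves (6).

Let $e$ satisfy (6) and let $(1+\kappa)T<r$. For small $\delta$, the set $K$ of Lemma 2 lies in $B(\bar z,2r)$. Its points are continuable, since their parameters avoid $E_0$. The lemma applies with
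$$I=\{0\}\cup\{t\in(0,T]\mid p_t\in E\},\qquad Z_1=Z_0\cap(\ell_e\times\mathbb R^m).$$
So the inequality in (5) holds for a dense set of those $p$ with $(1+\kappa)\|p-p_0\|<r$. By lower semicontinuity it holds for all of them. By the approximation property in (C), it extends to solutions $z_0$ with $\|z_0-\bar z\|<r$ and $p_0\in E_0$. Thus $\operatorname{lip}S(\bar z)\le\kappa$. ∎

## Ad (iii) What remains of the solvability assumption?

**Theorem 2.** *Assume that $M$ is metrically subregular at $(\bar z,0)$ and that (3) holds for every critical direction $w\ne0$. Then (D) holds, and the following are equivalent:*

(a) *$S$ has the Aubin property around $\bar z$;*

(b) *condition (2) holds;*

(c) *if $n\ge2$, there is a nonzero critical direction; if $n=1$, there are nonzero critical directions $(v_+,u_+)$ and $(v_-,u_-)$, possibly equal, with $v_-\le0\le v_+$.*

*Moreover, $DS(\bar z)(v)=\{u\mid0\in DM(\bar z,0)(v,u)\}$.*

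*Proof.* The last formula is (T2).

Take $Z=\{\bar z\}$ and $z^*\in R_Z$. Since $c(\cdot)$ is bounded near $\bar z$, we have $z^*=\lim z_k^*$ with $z_k^*\in D^*M(z_k,0)(b_k^*)$, bounded $b_k^*$, and $0<t_k:=\|z_k-\bar z\|\to0$. Along a subsequence, $b_k^*\to b^*$ and $(z_k-\bar z)/t_k\to w$, a critical unit direction.

Approximating $(z_k^*,-b_k^*)$ by regular normals at points within $t_k/k$ of $(z_k,0)$ shows that $z^*\in D^*M((\bar z,0);(w,0))(b^*)$. By (3), $\varrho(R_Z)<\infty$. Hence (D) holds, and Lemma 1(c) gives $\kappa$ such that
$$\operatorname{lip}S(z)<\kappa\quad\text{for all }z\in A\setminus\{\bar z\}\text{ near }\bar z. \tag{7}$$

Under (a), bounded difference quotients show that $DS(\bar z)(v)\ne\emptyset$ for all $v$, which is (b). Clearly (b) implies (c). By Theorem 1, it remains to derive (C) from (c).

Let $n\ge2$ and take $E_0=\{\bar p\}$. By (7), each nearby solution other than $\bar z$ is continuable and is a limit of solutions with $p\ne\bar p$. By (c) and (T2), $\bar z$ is not isolated in $A$, so it is such a limit too.

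Let $n=1$ and take $E_0=\emptyset$. Only the continuability of $\bar z$ needs proof. By (T2) there are solutions $z_k=\bar z+t_k(v_k,u_k)$ with $t_k\searrow0$ and $(v_k,u_k)\to w_+:=(v_+,u_+)$. For large $k$, (7) applies on $B(z_k,t_k\|w_+\|/2)$.

Put $\eta:=\|w_+\|/(4+4\kappa)$. By (5) there are solutions converging to $\bar z$ with parameters $\bar p+t_k(v_k+\eta)$, and these exceed $\bar p$ for large $k$. The direction $(v_-,u_-)$ serves for the other side. ∎

In particular, the assumptions of Theorem A imply those of Theorem 1. For $n\ge2$, dropping (2) from Theorem A admits just one exception to its conclusion: $\bar z$ may be an isolated point of $\operatorname{gph}S$.

## Ad (iv) When is the criterion necessary?

**Theorem 3.** *Assume one of the following:*

(a) *$\operatorname{gph}M$ is definable;*

(b) *$M(z)=H(z)+Q(z)$, where $H$ is continuously differentiable and $\operatorname{gph}Q$ is closed and definable; $M$ is metrically subregular at $(\bar z,0)$; and $x$ is isolated in $S(p)$ for every solution $(p,x)$ near $\bar z$.*

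*Then $S$ has the Aubin property around $\bar z$ if and only if (D) and (C) hold. In that case*
$$\operatorname{lip}S(\bar z)=\varrho(R_{\rm ess}).$$

Case (a) imposes no qualification condition and no restriction on the solution sets. All notions are local, so definability near $(\bar z,0)$ suffices. This covers constraint and variational systems with real analytic $G,H$ and closed semialgebraic $\Lambda,\Gamma$.

*Proof.* Sufficiency and the inequality "$\le$" are Theorem 1. Suppose that $\operatorname{lip}S(\bar z)<\kappa$. Then (C) holds with $E_0=\emptyset$. It remains to show that $\varrho(R_{\rm ess})\le\kappa$.

*Case (a).* Apply (T4) to $X=\operatorname{gph}M$ and $\varphi(z,y)=\|y\|^2$, with $r=m+2$. Then $A\times\{0\}$ is a union of strata $\Sigma\times\{0\}$, and $L(z,0)=T_\Sigma(z)\times\{0\}$ for $z\in\Sigma$. We claim that
$$R(z)\perp T_\Sigma(z)\qquad(z\in\Sigma). \tag{8}$$

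If $c(z)<\infty$, this follows from $N_X(z,0)\perp L(z,0)$. Otherwise consider a sequence (4). The regular normal $(z_k^*,-\lambda_ky_k)$ is orthogonal to $L(z_k,y_k)$. So is $(0,y_k)=\frac12\nabla\varphi(z_k,y_k)$. Hence $(z_k^*,0)\perp L(z_k,y_k)$, however large $\lambda_k$ may be. Passing to the limit by (T4) proves (8).

Let $E$ be the closure of the set of critical values of the finitely many maps $\pi|_\Sigma$. This set of critical values is definable, and it is null by Sard's theorem. Therefore $E$ is definable and $\dim E<n$. It is a finite union of manifolds of dimension less than $n$, so $Z:=E\times\mathbb R^m$ is negligible.

Let $z=(p,x)\in\Sigma\setminus Z$ be so close to $\bar z$ that $\operatorname{lip}S(z)<\kappa$, and let $(q^*,x^*)\in R_0(z)$. Put $v:=-q^*$. Since $p$ is a regular value, there is $u$ with $(v,u)\in T_\Sigma(z)$.

Choose solutions $z+t_k(v_k,u_k)$ with $t_k\searrow0$ and $(v_k,u_k)\to(v,u)$. The Aubin property gives $\tilde x_k\in S(p)$ with
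$$\|\tilde x_k-x-t_ku_k\|\le\kappa t_k\|v_k\|.$$
A cluster point $\tilde u$ of $(\tilde x_k-x)/t_k$ lies in $T_{S(p)}(x)$ and satisfies $\|u-\tilde u\|\le\kappa\|v\|$. Using (8) and $\langle x^*,\tilde u\rangle\le0$, we obtain
$$\|q^*\|^2=\langle x^*,u\rangle\le\langle x^*,u-\tilde u\rangle\le\kappa\|x^*\|\,\|q^*\|.$$
Thus $\varrho(R_Z)\le\kappa$.

*Case (b).* Choose a closed ball $W$ around $\bar z$ such that, for all $z=(p,x)\in A\cap W$:

- $c(z)\le c$ for a fixed constant $c$;
- $x$ is isolated in $S(p)$;
- $d(x,S(p'))\le\kappa\|p'-p\|$ for all $p'\in\pi(W)$.

The sets
$$A_j:=\{(p,x)\in A\cap W\mid S(p)\cap B(x,1/j)=\{x\}\}$$
cover $A\cap W$. Let $z,z'\in A_j$ with $(1+\kappa)\|z-z'\|\le1/j$. There is $x''\in S(p')$ with $\|x''-x\|\le\kappa\|p'-p\|$. Then $\|x''-x'\|\le1/j$, so $x''=x'$. Thus sufficiently small pieces of $A_j$ are graphs of $\kappa$-Lipschitz functions.

Stratify $\operatorname{gph}Q$ by (T4) with $\varphi=0$. Now $A\cap W$ is a countable union of sets $Y$, each of which is the graph of a $\kappa$-Lipschitz function on $\pi(Y)$ and is mapped into a single stratum $\Sigma$ by $z\mapsto(z,-H(z))$.

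By Lebesgue's density theorem for outer measure, $T_{\pi(Y)}(p)=\mathbb R^n$ for almost every $p\in\pi(Y)$. The points of the graphs $Y$ over the remaining parameters form a set $Z_0$ with $\mathcal H^n(Z_0)=0$.

Let $z\in Y\setminus Z_0$ and $z^*\in D^*M(z,0)(b^*)$. There is $w=(-q^*,u)\in T_Y(z)$ with $\|u\|\le\kappa\|q^*\|$. The vector $(w,-\nabla H(z)w)$ is tangent to $\Sigma$, while
$$(z^*-\nabla H(z)^Tb^*,-b^*)\in N_{\operatorname{gph}Q}(z,-H(z)).$$
By (T4) these vectors are orthogonal. This says $\langle z^*,w\rangle=0$, and hence $\|q^*\|\le\kappa\|x^*\|$.

Fix $\kappa'>\kappa$. Let $Z$ consist of the points $z\in A\cap W$ at which $D^*M(z,0)(b^*)$ meets $C_{\kappa'}$ for some $\|b^*\|\le c$. This set is closed by compactness and outer semicontinuity of the limiting normal cone. We have just shown that $Z\subset Z_0$, so $Z$ is negligible. By the definition of $R$, we have $\varrho(R_Z)\le\kappa'$. Let $\kappa'\searrow\kappa$. ∎

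In the definable case one exceptional set suffices, and (C) takes a simpler form.

**Corollary.** *Let $\operatorname{gph}M$ be definable, and let $E$ be the closed definable set of dimension less than $n$ constructed in case (a). Then $S$ has the Aubin property around $\bar z$ if and only if*

- *$(q^*,0)\in R_{E\times\mathbb R^m}\Rightarrow q^*=0$;*
- *each solution $(p,x)$ near $\bar z$ is a limit of solutions with parameters outside $E$, and this holds from both sides of $E$ whenever $p\in E$ and $E$ is a $C^1$ hypersurface near $p$.*

*In that case $\operatorname{lip}S(\bar z)=\varrho(R_{E\times\mathbb R^m})$.*

*Proof.* Under the Aubin property, the preceding proof gives $\varrho(R_{E\times\mathbb R^m})\le\operatorname{lip}S(\bar z)$, and the second condition is evident.

For the converse we verify (C). Let $E_0$ consist of the points of $E$ near which $E$ is not a $C^1$ hypersurface. It lies in the strata of $E$ of dimension at most $n-2$, so $\mathcal H^{n-1}(E_0)=0$. By Lemma 1(c), $\operatorname{lip}S<\kappa$ for some $\kappa$ at all nearby solutions with $p\notin E$.

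It remains to treat a solution $(p,x)$ with $p\in E\setminus E_0$. Flatten $E$ near $p$ by a $C^1$ change of parameters, enlarging $\kappa$ as needed. Let solutions $(p_k,x_k)$ tend to $(p,x)$ from one open side, and let $p'$ be near $p$ on that side. Lemma 2 on the segment $[p_k,p']$ gives $d(x_k,S(p'))\le\kappa\|p'-p_k\|$.

Hence $d(x,S(p'))\le\kappa\|p'-p\|$ on both sides, and by lower semicontinuity also on $E$. So $(p,x)$ is continuable, and Theorem 1 applies. ∎

## Ad (v) Systems with polyhedral structure

Let $M(z)=-G(z)+\Lambda$, where $G$ is continuously differentiable and $\Lambda$ is a finite union of convex polyhedra. A variational system with convex polyhedral $\Gamma$ takes this form with $G(p,x)=(x,-H(p,x))$ and $\Lambda=\operatorname{gph}N_\Gamma$.

After translation and localization, $G(\bar z)=0$ and $\Lambda$ is a finite union of convex polyhedral cones. The sign patterns of the linear forms describing these cones divide $\Lambda$ into relatively open convex *cells*.

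For a cell $\sigma$, put $L_\sigma:=\operatorname{span}\sigma$. The cone $T_\sigma:=T_\Lambda(y)$ does not depend on $y\in\sigma$, and $T_\sigma+L_\sigma=T_\sigma$. Near $y\in\sigma$ the set $\Lambda$ equals $y+T_\sigma$. Its nearby points in $L_\sigma$ belong to $\sigma$, and the others belong to cells of larger dimension.

With $J:=\nabla G(\bar z)$, define
$$Y_\sigma:=G^{-1}(\sigma),\qquad K_\sigma:=\{w\mid Jw\in T_\sigma\},\qquad V_\sigma:=\pi\{w\mid Jw\in L_\sigma\}.$$
Call $\sigma$ *active* if $\bar z\in\operatorname{cl}Y_\sigma$.

**Theorem 4.** *In this setting, assume that $M$ is metrically subregular at $(\bar z,0)$. Then $S$ has the Aubin property around $\bar z$ if and only if, for each active cell $\sigma$,*

- *when $\dim V_\sigma\le n-2$, there is one $(v,u)\in K_\sigma$ with $v\notin V_\sigma$;*
- *when $\dim V_\sigma=n-1$, there are two elements of $K_\sigma$ whose $v$-components lie strictly on opposite sides of $V_\sigma$.*

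*No condition is imposed when $V_\sigma=\mathbb R^n$.*

*Proof.* Put $P_\sigma:=\pi(K_\sigma)$ and
$$\kappa_\sigma:=\sup_{\|v\|=1}\inf\{\|u\|\mid(v,u)\in K_\sigma\}.$$
The cone $P_\sigma$ is closed and $P_\sigma+V_\sigma=P_\sigma$. Hoffman's bound, applied to the convex pieces of $K_\sigma$, shows that $\kappa_\sigma<\infty$ if and only if $P_\sigma=\mathbb R^n$.

*Step 1* specializes the primal argument of [DQZ06]. Fix $c>c(\bar z)$ and put $\varepsilon(z):=c\|\nabla G(z)-J\|$. For $z\in Y_\sigma$ near $\bar z$,
$$\nabla G(z)T_A(z)\subset T_\sigma,\qquad d(w,T_A(z))\le\varepsilon(z)\|w\|\quad(w\in K_\sigma). \tag{9}$$
The inclusion is elementary. The inequality follows on dividing $d(z+tw,A)\le c\,d(G(z+tw),\Lambda)$ by $t\searrow0$.

If $\operatorname{lip}S(\bar z)<\kappa$, then for each $v$ and each nearby solution $z$ there is $(v,u)\in T_A(z)$ with $\|u\|\le\kappa\|v\|$. Letting $z\to\bar z$ in $Y_\sigma$ gives $\kappa_\sigma\le\kappa$ for each active $\sigma$. This proves necessity.

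Conversely, suppose $\kappa_\sigma<\infty$. Test $z^*\in\widehat N_A(z)$, $q^*\ne0$, against an element $(q^*/\|q^*\|,u)\in K_\sigma$ with $\|u\|\le\kappa_\sigma$. By (9),
$$\|q^*\|-\kappa_\sigma\|x^*\|\le\varepsilon(z)(1+\kappa_\sigma)(\|q^*\|+\|x^*\|). \tag{10}$$
Only active cells occur near $\bar z$, and $\varepsilon(z)\to0$. By (T1), it therefore suffices to prove that $P_\sigma=\mathbb R^n$ for all active cells.

*Step 2.* Suppose the stated conditions hold, and let $\sigma$ be an active cell of largest dimension with $P_\sigma\ne\mathbb R^n$. Since $P_\sigma$ is a cone invariant under $V_\sigma$, the conditions force $\dim V_\sigma\le n-2$.

Let $Y'$ be the union of the sets $Y_\tau$ with $\dim\tau>\dim\sigma$. It is relatively open in $A$. By maximality, (10) and (T1), there is $\kappa>0$ with $\operatorname{lip}S<\kappa$ on $Y'$ near $\bar z$.

We show that $P_\sigma\setminus V_\sigma$ is open. Let $w=(v,u)\in K_\sigma$ with $v\notin V_\sigma$. Then $Jw\notin L_\sigma$. Choose $r>0$ such that $JB(w,2r)$ misses $L_\sigma$, and put $\eta:=r/(3+3\kappa)$.

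For $z\in Y_\sigma$ close to $\bar z$, the compact set $\nabla G(z)B(w,2r)$ also misses $L_\sigma$. Therefore
$$A\cap(z+tB(w,2r))\subset Y'\quad\text{for all small }t>0.$$
By (9), for such $z$ close enough to $\bar z$ there are solutions $z+t_kw_k$ with $t_k\searrow0$ and $\|w_k-w\|<\eta$.

Let $\|v'-v\|<\eta$. Applying (5) on $B(z+t_kw_k,t_kr)$ gives solutions $z+t_k(v',u_k')$ with $\|u_k'-u\|\le(1+2\kappa)\eta$. Let first $k\to\infty$ and then $z\to\bar z$ in $Y_\sigma$. The inclusion in (9) yields $v'\in P_\sigma$.

Thus $P_\sigma\setminus V_\sigma$ is open and closed in the connected set $\mathbb R^n\setminus V_\sigma$. It is nonempty by assumption. Hence $P_\sigma=\mathbb R^n$, a contradiction. ∎

**Remark.** An active cell either contains $0$ or satisfies $Jw\in\operatorname{cl}\sigma$ for some $w\ne0$. Under subregularity, testing all such cells gives a sufficient condition in terms of $J$ and $\Lambda$ alone. For affine $G$, subregularity is automatic [R81], and the active cells are exactly those meeting $\operatorname{rge}J$.

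## Ad (vi) Examples

**Example 1 (a curve of degenerate solutions).** Let $p,x\in\mathbb R^2$, $\bar z=0$, $\Gamma=\mathbb R^2_+$ and $M=H+N_\Gamma$, where
$$H(p,x)=\begin{pmatrix}x_1+(2+p_2)x_2-p_1\\2x_1+x_2+x_2^2-p_1\end{pmatrix},\qquad F:=\nabla_xH(\bar z)=\begin{pmatrix}1&2\\2&1\end{pmatrix}.$$

The points $((0,t),0)$ are solutions at which $H$ vanishes. For $b^*=(2,-1)$ we have $F^Tb^*=(0,3)$ and $(0,-3)\in D^*N_\Gamma(0,0)(b^*)$. Hence (3) fails in the direction $w=((0,1),0)$, with $q^*=(-1,0)$. Theorem A does not apply.

Take $Z=\{p_1=0\}$. Inspection of the four supports $I=\{i\mid x_i>0\}$ shows that all nearby solutions outside $Z$ are strictly complementary. At these points the coderivative relation reads
$$b_i^*=0\ (i\notin I),\qquad x_I^*=(\nabla_xH)_{II}^Tb_I^*,\qquad q^*=\nabla_pH^Tb^*.$$
The principal submatrices of $F$ are nonsingular. Hence $M$ is metrically regular at these points, and $\|b^*\|=O(\|x^*\|)$ uniformly. In the limit, $\|q^*\|$ equals $0$, $|x_i^*|$ or $|x_1^*+x_2^*|/3$, according to $I$. Thus $\varrho(R_Z)\le1$.

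The nearby solutions in $Z$ have $x=0$, and they are continued by $x=(\max\{p_1,0\},0)$. Theorem 1 gives $\operatorname{lip}S(\bar z)\le1$. △

**Example 2 (no subregularity at any solution).** Let $p,x\in\mathbb C\cong\mathbb R^2$, $g(p,x)=x^2-p^3$, $M=|g|^2+\mathbb R_+$ and $\bar z=0$. Locally $|g|^2=O(d(\cdot,A)^2)$, and $A$ has empty interior. So $c(z)=\infty$ on all of $A$.

At solutions with $p\ne0$, the Jacobian $\nabla g$ is surjective, and (4) gives $R(z)\subset\operatorname{rge}\nabla g(z)^T$. On this range $\|q^*\|=\frac32|p|^{1/2}\|x^*\|$. The origin is not isolated in $A$, so Theorem 1 with $E_0=\{0\}$ yields $\operatorname{lip}S(\bar z)=0$.

For real $p$ and $x$ the same computation gives (D), but $S(p)=\emptyset$ for $p<0$. Adding dummy parameters shows, for every $n$, that "$\mathcal H^{n-1}(E_0)=0$" cannot be relaxed to locally finite measure. △

**Example 3 (the size of negligible sets).** Let $C\subset\mathbb R$ be a Cantor set of Hausdorff dimension zero. Let $\phi$ be continuous, nondecreasing, nonconstant and locally constant outside $C$. Put $M(p,x)=x-\phi(p_1)$.

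All solutions are continuable, and $q^*=0$ on $R(z)$ outside $Z:=A\cap\{p_1\in C\}$. The closed set $Z$ has locally finite $\mathcal H^n$ measure, and $\pi(Z)$ has Hausdorff dimension $n-1$. Yet $\phi$ is not locally Lipschitz, since it would then be constant.

Thus Theorem 1 fails if "$\mathcal H^n(Z_0)=0$" is relaxed to locally finite measure. It also fails if $E$ is only required to have Hausdorff dimension at most $n-1$. △

## Ad (vii) Conclusion

1) For every closed-graph $M$, conditions (D) and (C) imply the Aubin property and are strictly weaker than the assumptions of Theorem A. For definable $M$, and for the subregular systems of Theorem 3(b), they characterize it and give its exact modulus.

2) These conditions use information on solutions near $\bar z$, whereas Theorem A uses derivatives at $\bar z$ once subregularity is known. Theorem 2 needs only the data of Theorem A. Theorem 4 is a finite first-order test once the active cells are known.

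3) Necessity of (D) is not claimed outside the two classes of Theorem 3. The Aubin property relative to a set of parameters is not treated.
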